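\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{Signs of stochasticity: sharp limits for linear and nonlinear intrinsic noise estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fluctuations generated inside a dynamical system are hard to separate from the errors of the instrument that records it. The Trine method of Pillonetto, Giaretta and Bisiacco approaches this task through the signs of the intrinsic noise. Its authors proved that, for steady-state linear filters and an AR(1) standard deviation profile, knowing the signs multiplies the mean square error by a factor in $(1-\beta^2,1]$, where $\beta$ is the mean absolute value of the normalized noise. We extend this interval to arbitrary kernels, unknown drift, correlated measurement errors and finite data sets. We then drop linearity. For Gaussian and Laplacian noise, the same interval is the exact range for optimal nonlinear filters that read the sensor continuously, over all laws of the profile. For sampled data and Gaussian noise it is the exact range under a kurtosis condition, and the factor exceeds $1/5$ without any condition. For optimal nonlinear smoothers we find the exact infimum for each marginal law of the profile and show that it can be arbitrarily close to zero.
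\end{abstract}
{\bf Keywords:} intrinsic noise $|$ nonlinear filtering $|$ kernel methods $|$ side information $|$ system identification

\section*{Introduction}

Genetically identical cells kept in the same environment can express a gene at very different levels \cite{Elowitz}. Part of this variability is produced by the reactions themselves, and its strength changes with the state of the cell. To quantify it from a time series, one has to distinguish it from measurement noise.

In machine learning, a varying noise level is often described by placing a Gaussian process prior on its logarithm \cite{Goldberg,Kersting}. Pillonetto, Giaretta and Bisiacco \cite{Trine} proposed a different route, called Trine. It estimates the signs of the intrinsic noise and uses them to build a kernel for the noise realizations. Their Proposition~1 measures the benefit of exact signs: the ratio between the mean square errors (MSEs) with and without signs ranges over $(1-\beta^2,1]$. That result assumes a known drift, white measurement noise, a standard deviation (SD) profile with AR(1) moments, and linear filters in steady state. We are not aware of a later improvement.

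Two questions remain. The first is whether the interval applies to the model used by Trine, which has a Gaussian kernel and an unknown drift. The second is whether it describes the information in the signs or only the limits of linear filters. Without signs, a linear filter cannot use the regularity of the profile at all. A nonlinear filter can, and it can also use the signs to learn the profile faster. Both terms of the ratio then change, and neither has a closed form.

Here we address both questions. The first has a short positive answer. For the second, we bound the total information that the signs carry about the measurements and convert it into a bound on filtering errors, using the relation between information and MSE due to Duncan \cite{Duncan} and to Guo, Shamai and Verd\'u \cite{GSV}. A coding construction shows that no positive bound valid for all profiles exists for smoothers. Proofs are collected in the Appendix.

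\section*{Intrinsic noise estimation}

\paragraph{Measurement model.}
The data are
\begin{equation}\label{model}
y_k=f_k+n_k+e_k,\qquad n_k=h_kw_k,\qquad k=1,\dots,N,
\end{equation}
where $f$ is the drift, $n$ the intrinsic noise and $e$ the measurement noise. The vectors $f,h,w,e$ are mutually independent. The SD profile $h$ is any random vector with $0<\E[h_k^2]<\infty$. The $w_k$ are independent copies of a symmetric variable of unit variance. We put
$$
s_k=\mathrm{sign}(w_k),\qquad \beta=\E|w_k|,\qquad v=1-\beta^2 .
$$
If $w_k=0$, its sign is a fair coin, so $s_k$ is always independent of $|w_k|$.

The setting of \cite[Proposition 1]{Trine} has $f=0$, white $e$ of variance $\sigma^2$, and $h_k=\mu+g_k$, where $g$ has the moments of an AR(1) process of variance $\gamma^2$. The output with known signs used there is $s_ky_k$. The ratio in that result depends on the law of $w_k$ only through $\beta$, so symmetry causes no loss of generality.

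\paragraph{Linear estimators.}
Let $f+e$ have zero mean and covariance $C\succ0$. We write $M_1$ for the error covariance of the best affine estimator of $n$ from $y$. We write $M_2$ for the same quantity when the coefficients may depend on $s$.

\paragraph{Nonlinear estimators.}
For nonlinear estimators we take $f=0$ and independent Gaussian $e_k$ of common variance, rescaled to one. For a random vector $X$ and side information $U$, let
$$
\mmse(X,\tau\,|\,U)=\E\big\|X-\E[X\,|\,\sqrt\tau X+Z,\,U]\big\|^2,
$$
where $Z$ is standard Gaussian and independent of $(X,U)$. With $y^k=(y_1,\dots,y_k)$, and likewise $s^k$, define
$$
A_k(\tau)=\mmse(n_k,\tau\,|\,y^{k-1}),\qquad
B_k(\tau)=\mmse(n_k,\tau\,|\,y^{k-1},s^k).
$$
Thus $A_k(1)$ and $B_k(1)$ are the errors of the optimal filters without and with signs.

The values at $\tau<1$ also have a direct meaning. Suppose that during the $k$-th sampling interval the sensor accumulates $\tau n_k+W_k(\tau)$, $0\le\tau\le1$, where the $W_k$ are independent Brownian motions with $W_k(1)=e_k$. The final reading is $y_k$, and the current reading is a sufficient statistic for $n_k$. Hence $A_k(\tau)$ and $B_k(\tau)$ are the errors at time $k-1+\tau$ of the optimal filters that read the sensor continuously.

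The ratios for continuous readout, sampled readout and smoothing are
$$
r_{\rm c}=\frac{\sum_k\int_0^1B_k(\tau)\,d\tau}{\sum_k\int_0^1A_k(\tau)\,d\tau},\qquad
r_{\rm d}=\frac{\sum_kB_k(1)}{\sum_kA_k(1)},\qquad
r_{\rm sm}=\frac{\mmse(n,1\,|\,s)}{\mmse(n,1)}.
$$
All three are at most one. We will compare them with the scalar functions
$$
m_1(x)=\mmse(w_1,x),\qquad m_2(x)=\mmse(|w_1|,x),\qquad J_i(x)=\int_0^xm_i(t)\,dt .
$$

\section*{Results}

\subsection*{Linear estimators: arbitrary kernels and unknown drift}

Let $D=\mathrm{diag}(\E[h_k^2])$ and, for $K\succeq0$, let $\Pi(K)=K-K(K+C)^{-1}K$.

\begin{proposition}\label{P1}
For every $N$, $C$ and profile,
\begin{equation}\label{chain}
(1-\beta^2)M_1\;\preceq\;\Pi(vD)\;\preceq\;M_2\;\preceq\;M_1=\Pi(D).
\end{equation}
The second inequality is an equality exactly when $h$ is deterministic. The third is an equality exactly when the $h_k$ are uncorrelated with zero mean. If $\beta<1$, then for every vector $\alpha\ne0$
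$$
\frac{\alpha^\top M_2\alpha}{\alpha^\top M_1\alpha}\in(1-\beta^2,1],
$$
and, for any fixed $N,C,\alpha$, each of these values is attained by some profile.
\end{proposition}

To recover the bounds of \cite{Trine}, take $C=\sigma^2I$, read the last diagonal entry of \eqref{chain}, and let $N\to\infty$. With $\rho=(\mu^2+\gamma^2)/\sigma^2$, the ratio lies between $v(1+\rho)/(1+v\rho)$ and $1$, as found there from a Riccati equation.

\subsection*{Nonlinear filters: continuous readout}

\begin{proposition}\label{P2}
For every symmetric noise law, every $N$ and every profile,
\begin{equation}\label{rc}
r_{\rm c}\;\ge\;\frac{\sum_k\E[J_2(h_k^2)]}{\sum_k\E[J_1(h_k^2)]},
\end{equation}
with equality for deterministic profiles. Hence $\inf r_{\rm c}=\inf_{x>0}J_2(x)/J_1(x)$. For Gaussian or Laplacian noise, the set of possible values of $r_{\rm c}$ is exactly $(1-\beta^2,1]$.
\end{proposition}

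The profile need not be stationary, Markov or light-tailed. For the three noise laws discussed in \cite{Trine} we obtain
$$
\inf r_{\rm c}=1-\frac2\pi\ \ (\text{Gaussian}),\qquad \frac12\ \ (\text{Laplacian}),\qquad 0\ \ (\text{Bernoulli}).
$$
The last value follows from $m_2=0$. All three coincide with the linear constants.

\subsection*{Nonlinear filters: sampled readout}

\begin{proposition}\label{P3}
Let the $w_k$ be Gaussian, so that $v=1-2/\pi$. The following hold for every $N$.
\begin{itemize}
\item[(a)] For every profile, $r_{\rm d}>1/5$.
\item[(b)] If $\E[h_k^4]\le\kappa\,\E[h_k^2]^2$ for all $k$, with $\kappa\ge7/3$, then $r_{\rm d}$ and $r_{\rm sm}$ exceed $7v/(3\kappa)$. For $\kappa=7/3$, each of them ranges exactly over $(1-2/\pi,1]$.
\item[(c)] If the $h_k$ are nonnegative and independent, with arbitrary laws, then $r_{\rm d}=r_{\rm sm}>1-2/\pi$. The constant is optimal.
\end{itemize}
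\end{proposition}

Part (b) allows any dependence among the $h_k$. A Gaussian variable of mean $\mu$ and variance $\gamma^2$ has fourth moment $3(\mu^2+\gamma^2)^2-2\mu^4$. The sharp bound therefore holds for every Gaussian process profile, AR(1) or otherwise, with $\mu\ge1.17\gamma$. This is a mild requirement for a process meant to describe an SD. For smaller $\mu$, part (b) gives ratios above $0.28$.

Part (a) also covers Laplacian noise and Student noise of finite variance. Each is a Gaussian variable times an independent positive factor, which can be absorbed into $h_k$.

For a stationary profile, $A_k(\tau)$ and $B_k(\tau)$ are nonincreasing in $k$. The ratios $r_{\rm c}$ and $r_{\rm d}$ then converge to their steady-state values, to which the lower bounds carry over.

\subsection*{Nonlinear smoothers}

\begin{proposition}\label{P4}
Let the $w_k$ be Gaussian, and let $\nu$ be a law with finite, nonzero second moment. Over all $N$ and all profiles whose entries have law $\nu$,
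\begin{equation}\label{rsm}
\inf r_{\rm sm}=\frac{\E[h_1^2\,m_2(h_1^2)]}{\mmse(h_1w_1,1)}.
\end{equation}
For $x>0$, over all $N$ and all profiles with $0\le h_k\le\sqrt x$,
$$
\inf r_{\rm sm}=m_2(x)\le\frac{v}{1+vx}.
$$
In particular, the infimum over all profiles is zero.
\end{proposition}

The bound $1-2/\pi$ thus fails for smoothers however small the allowed amplitude of the profile. Causality cannot be removed from Proposition~\ref{P3}(a), nor independence from the smoothing statement in Proposition~\ref{P3}(c).

\subsection*{Comparison with earlier results}

Table~\ref{T1} places these results beside that of \cite{Trine}.

\begin{table}[h]
\centering
\caption{MSE ratio with and without signs, for Gaussian intrinsic noise}\label{T1}
\small
\begin{tabular}{llll}
\toprule
Result & Estimator & Profile & Ratio\\
\midrule
\cite{Trine} & linear filter, steady state & AR(1) moments & $(1-2/\pi,1]$\\
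Prop.~\ref{P1} & linear, unknown drift & any & $(1-2/\pi,1]$\\
Prop.~\ref{P2} & optimal filter, continuous & any & $(1-2/\pi,1]$\\
Prop.~\ref{P3}(b) & optimal filter or smoother & $\kappa=7/3$ & $(1-2/\pi,1]$\\
Prop.~\ref{P3}(c) & optimal filter or smoother & independent, $\ge0$ & infimum $1-2/\pi$\\
Prop.~\ref{P3}(a) & optimal filter, sampled & any & above $1/5$\\
Prop.~\ref{P4} & optimal smoother & any & infimum $0$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients of the proofs are known. The matrix $\Pi(K)$ is the parallel sum of Anderson and Duffin \cite{AD}, and Proposition~\ref{P1} rests on its monotonicity and concavity. It follows from \cite{Duncan} that side information lowers the integrated filtering error by twice a mutual information. For sampled data, \cite{GSV} places the information between the filtering and prediction errors, whereas Proposition~\ref{P3}(a) needs a comparison of two filtering errors. The constant $1-2/\pi$ is the classical distortion of a one-bit Gaussian quantizer \cite{Max}. The proof of Proposition~\ref{P3}(c) establishes it as a lower bound for the non-Gaussian posteriors arising here.

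Proposition~\ref{P4} borrows the idea of a code that only the better informed receiver can read \cite{Wyner}. It also uses the fact that a random code of excessive rate looks like independent samples \cite{HV}. The effect of this on the MSE of codewords was studied in \cite{PSS,MGS}.

\section*{Conclusions}

The interval found in \cite{Trine} does not depend on the AR(1) model. It governs all linear estimators and, with continuous readout and Gaussian or Laplacian noise, the optimal nonlinear filters for every profile. With sampled data, signs improve the optimal filter by a bounded factor, while they can improve the optimal smoother by an arbitrarily large one.

We have not determined the best constant in Proposition~\ref{P3}(a). Our results place it between $1/5$ and $1-2/\pi$. As in the analysis of \cite{Trine}, the profile is independent of $w$, so feedback of the noise on the profile through the state is not covered.

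\section*{Appendix}

\subsection*{Linear estimation with and without signs}

Let $\Gamma=\Cov(h)$ and $S=\mathrm{diag}(s)$. The vector $n$ has zero mean and covariance $D$. Given $s$, it has mean $\beta S\,\E[h]$ and covariance
$$
K_s=\beta^2S\Gamma S+vD .
$$
The usual formula for the best affine estimator gives $M_1=\Pi(D)$ and $M_2=\E[\Pi(K_s)]$.

\medskip
\noindent{\bf Proof of Proposition \ref{P1}:}
The identity $\Pi(K)=C-C(K+C)^{-1}C$ shows that $\Pi$ is increasing and injective. Since $K_s\succeq vD$, we have $M_2\succeq\Pi(vD)$, with equality exactly when $\Gamma=0$. For $0<v<1$,
$$
\Pi(vD)=v(D^{-1}+vC^{-1})^{-1}\succ v(D^{-1}+C^{-1})^{-1}=vM_1 .
$$
For $v=0$ both sides vanish.

The estimator that ignores the signs remains admissible when they are known, so $M_2\preceq M_1$. For each $s$ the optimal coefficients are unique, because $K_s+C\succ0$, and the gain is $I-C(K_s+C)^{-1}$. Hence $M_2=M_1$ forces $K_s=D$ for all $s$, and the converse is clear. The condition $K_s=D$ means $\Gamma=D$, that is, the $h_k$ are uncorrelated with zero mean.

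Finally, let $h_k=\sqrt x$ for all $k$. The ratio $\alpha^\top\Pi(vxI)\alpha/\alpha^\top\Pi(xI)\alpha$ is continuous in $x$. It tends to $v$ as $x\to0$ and to $1$ as $x\to\infty$, so it takes every value in $(v,1)$. \hfill$\square$

\subsection*{Nonlinear estimation: preliminary bounds}

We use $I(\cdot\,;\cdot)$ for mutual information and $H$ for differential entropy, both in nats. If $\E\|X\|^2<\infty$, then \cite[Theorem 2]{GSV}, applied conditionally on $U$, states that
\begin{equation}\label{immse}
\int_0^t\mmse(X,\tau\,|\,U)\,d\tau=2\big[H(\sqrt tX+Z\,|\,U)-H(Z)\big].
\end{equation}
The integrand is nonincreasing in $\tau$. For scalar $X$, the function $\mmse(X,\cdot)$ is continuous on $[0,\infty)$ \cite[Proposition 7]{GWSV}. It is at most the linear error $\Var(X)/(1+\tau\Var(X))$. In particular $m_1(x)\le1/(1+x)$ and $m_2(x)\le v/(1+vx)$.

\subsubsection*{An oracle that knows the profile}

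Given $h$ and $s$, the other samples say nothing about $n_k$. Revealing $h$ therefore gives
\begin{equation}\label{oracle}
B_k(\tau)\ge\E[h_k^2m_2(\tau h_k^2)],\qquad
\mmse(n,1\,|\,s)\ge\sum_k\E[h_k^2m_2(h_k^2)].
\end{equation}

\subsubsection*{The information carried by the signs}

The signs $s_{k+1},\dots,s_N$ are independent of $(y^k,s^k)$. By \eqref{immse},
$$
\int_0^1(A_k-B_k)\,d\tau=2\big[H(y_k\,|\,y^{k-1})-H(y_k\,|\,y^{k-1},s)\big].
$$
The sum over $k$ is $2I(s;y)$. For a deterministic profile, $A_k(\tau)=h_k^2m_1(\tau h_k^2)$ and $B_k(\tau)=h_k^2m_2(\tau h_k^2)$. The same identity, applied given $h$, thus yields
$$
2I(s;y\,|\,h)=\sum_k\E[J_1(h_k^2)-J_2(h_k^2)].
$$
Since $s$ and $h$ are independent, $I(s;y)\le I(s;y,h)=I(s;y\,|\,h)$. We conclude that
\begin{equation}\label{budget}
\sum_k\int_0^1(A_k-B_k)\,d\tau\;\le\;\sum_k\E[J_1(h_k^2)-J_2(h_k^2)].
\end{equation}
The case of a single sample also shows that $J_1-J_2\le2\log2$.

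\subsubsection*{One sample with Gaussian noise}

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $\psi=2\Phi-1$. P\'olya's inequality \cite{Polya} states that
\begin{equation}\label{polya}
1-\psi(u)^2\ge\exp(-2u^2/\pi).
\end{equation}
We omit the index $k$. Given $(y,h)$, we can write
\begin{equation}\label{post}
w=\frac{u+Z}{\sqrt{1+h^2}},\qquad u=\frac{hy}{\sqrt{1+h^2}},
\end{equation}
with $Z$ standard Gaussian. The sign $s=\mathrm{sign}(u+Z)$ has conditional mean $\psi(u)$. Its conditional covariance with $Z$ is $2\phi(u)=\beta\exp(-u^2/2)$.

Regression on a binary variable is affine. Revealing $s$ therefore multiplies the conditional variance of $w$, on average, by
$$
1-\frac{\beta^2\exp(-u^2)}{1-\psi(u)^2}\;\ge\;1-\beta^2\exp(-vu^2),
$$
where we used \eqref{polya}. If $h=\sqrt x$, then $u$ is centered Gaussian with variance $x$. Averaging over $u$ gives
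\begin{equation}\label{m2}
m_1(x)=\frac1{1+x},\qquad
(1+x)\,m_2(x)\ge1-\frac{\beta^2}{q},\qquad q:=\sqrt{1+2vx}.
\end{equation}
In particular $m_2(x)>v/(1+x)$ for $x>0$. We need two further consequences, valid for $x>0$:
\begin{align}
J_1(x)-J_2(x)&\le\frac{\beta^2}{v}\,x\,m_2(x),\label{c1}\\
m_2(x)&>\frac{v}{1+3x/7}.\label{c2}
\end{align}

To prove \eqref{c1}, put $\zeta=\sqrt{1+x}$. Since $2v<1$, we have $q\le\zeta$, and $(1+t)/(1+2vt)$ increases with $t$. Hence
$$
J_1(x)-J_2(x)\le\int_0^x\frac{\beta^2\,dt}{(1+t)\sqrt{1+2vt}}
\le\frac{\beta^2\zeta}{q}\int_0^x\frac{dt}{(1+t)^{3/2}}=\frac{2\beta^2(\zeta-1)}{q}.
$$
Moreover $q-\beta^2=v\big(1+2x/(q+1)\big)\ge v(2\zeta-1)$. By \eqref{m2},
$$
x\,m_2(x)\ge\frac vq\,\frac{(\zeta^2-1)(2\zeta-1)}{\zeta^2}\ge\frac{2v(\zeta-1)}{q},
$$
because $(\zeta+1)(2\zeta-1)\ge2\zeta^2$. This proves \eqref{c1}.

For \eqref{c2}, note that $1-\beta^2/q=v\big(1+2\beta^2x/(q^2+q)\big)$. It is therefore enough to show that $2(q^2+q)<\beta^2(7+3x)$. Using $2q\le\frac35q^2+\frac53$ and $\beta^2>0.636$, we find
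$$
2(q^2+q)\le\tfrac{13}{5}(1+2vx)+\tfrac53<4.3+1.9x<\beta^2(7+3x).
$$

\subsubsection*{One sample with Laplacian noise}

Now $\xi=|w|$ is exponential with rate $\sqrt2$, and $v=1/2$. We use the weighted Cram\'er--Rao argument of \cite{BMZ}. Let $x>0$, let $Y=\sqrt x\,\xi+Z$, and let $p(\xi,Y)$ be the joint density. Set
$$
T=\frac{\partial_\xi(\xi p)}{p}=1-\sqrt2\,\xi+\sqrt x\,\xi Z .
$$
Since $\xi p$ vanishes at $\xi=0$ and at infinity, $\E[T\,|\,Y]=0$. Direct calculation gives $\E[\xi T]=-1/\sqrt2$ and $\E[T^2]=1+x$. By the Cauchy--Schwarz inequality,
$$
\tfrac12=\E\big[(\xi-\E[\xi|Y])\,T\big]^2\le(1+x)\,m_2(x).
$$
For fixed $Y$, the variable $T$ is quadratic in $\xi$ while the error is affine, so the inequality is strict. Thus $m_2(x)>v/(1+x)$ in this case too.

\subsection*{Nonlinear filters: role of the signs}

\noindent{\bf Proof of Proposition \ref{P2}:}
Write $r_{\rm c}=b/a$, and write the right side of \eqref{rc} as $b_0/a_0$, with the displayed numerators and denominators. Then \eqref{oracle} gives $b\ge b_0$, and \eqref{budget} gives $a-b\le a_0-b_0$. If $b_0=0$, \eqref{rc} is trivial. Otherwise
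$$
\frac ab=1+\frac{a-b}{b}\le1+\frac{a_0-b_0}{b_0}=\frac{a_0}{b_0}.
$$
Deterministic profiles have $a=a_0$ and $b=b_0$. This proves \eqref{rc} and the formula for the infimum.

For Gaussian and Laplacian noise, $m_2(x)>v/(1+x)\ge v\,m_1(x)$ for $x>0$, so $r_{\rm c}>v$. The constant profile $\sqrt x$ has $r_{\rm c}=J_2(x)/J_1(x)$, which is continuous in $x$. It tends to $m_2(0)/m_1(0)=v$ as $x\to0$. It tends to $1$ as $x\to\infty$, because $J_1-J_2\le2\log2$ and $J_2(x)\ge v\log(1+x)$.

If the $h_k$ are independent and uniform on $\{-1,1\}$, then $s$ is independent of $n$ and of the measurements. All three ratios then equal one. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{P3}(a):}
We first show that
\begin{equation}\label{slow}
B_k(\tau)\le\tau^{-3/2}B_k(1),\qquad 0<\tau\le1 .
\end{equation}
Let $F(y_k,y^{k-1},s^k)$ be the optimal filter with signs. The variable $\sqrt\tau\,w_k$ has the same sign as $w_k$, and its density is at most $\tau^{-1/2}\phi$. It is independent of $(h_k,e_k,y^{k-1},s^{k-1})$. Using $F$ to estimate $\sqrt\tau\,n_k$, we get
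$$
\tau B_k(\tau)\le\E\Big[\big(\sqrt\tau\,n_k-F(\sqrt\tau\,n_k+e_k,\,y^{k-1},s^k)\big)^2\Big]\le\tau^{-1/2}B_k(1),
$$
which is \eqref{slow}.

Next, \eqref{budget}, \eqref{c1} and \eqref{oracle} together give
$$
\sum_k\int_0^1(A_k-B_k)\,d\tau\le\frac{\beta^2}{v}\sum_kB_k(1).
$$
Since $A_k$ is nonincreasing and $A_k\ge B_k$,
\begin{align*}
\frac23\sum_kA_k(1)&\le\sum_k\int_{1/3}^1B_k\,d\tau+\sum_k\int_0^1(A_k-B_k)\,d\tau\\
&\le\Big(2\sqrt3-2+\frac{2}{\pi-2}\Big)\sum_kB_k(1).
\end{align*}
The constant in parentheses is below $3.22$, so $r_{\rm d}>0.207>1/5$. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{P3}(b):}
Let $\rho_k=\E[h_k^2]$. By \eqref{c2} and the Cauchy--Schwarz inequality,
$$
\E[h_k^2m_2(h_k^2)]>v\,\E\Big[\frac{h_k^2}{1+3h_k^2/7}\Big]
\ge\frac{v\rho_k^2}{\rho_k+\frac37\E[h_k^4]}
\ge\frac{7v}{3\kappa}\,\frac{\rho_k}{1+\rho_k}.
$$
Without signs, the linear estimator already has error $\rho_k/(1+\rho_k)$. Both lower bounds now follow from \eqref{oracle}.

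For the constant profile $\sqrt x$, both ratios equal $(1+x)m_2(x)$. This function is continuous, equals $v$ at zero, and tends to $1$ by \eqref{m2}. Independent uniform $h_k=\pm1$ give the value $1$. All these profiles satisfy the moment condition. \hfill$\square$

\medskip
\noindent{\bf Proof of Proposition \ref{P3}(c):}
The samples are independent, so it suffices to treat one of them. We condition on $y$, which by symmetry we take positive, and put $X=yn$. By \eqref{post},
$$
X=u^2+uZ,\qquad s=\mathrm{sign}(u+Z),
$$
where $u\in[0,y]$ is random, independent of $Z$, and positive with positive probability. Since $s$ is binary, it is enough to prove
\begin{equation}\label{corr}
\Cov(X,s)^2<\beta^2\,\Var(X)\Var(s).
\end{equation}

Take two independent copies $(u_i,X_i,s_i)$, $i=1,2$. Put $\psi_i=\psi(u_i)$, $c_i=(1-\psi_i^2)^{1/2}$ and $d=\psi_1-\psi_2$. Given $(u_1,u_2)$, the means of $(X_1-X_2)^2$, $(s_1-s_2)^2$ and $(X_1-X_2)(s_1-s_2)$ are, respectively,
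\begin{align*}
P&=(u_1^2-u_2^2)^2+u_1^2+u_2^2,\\
Q&=d^2+c_1^2+c_2^2,\\
R&=(u_1^2-u_2^2)\,d+\beta u_1\exp(-u_1^2/2)+\beta u_2\exp(-u_2^2/2).
\end{align*}
We claim that $0\le R<\beta\sqrt{PQ}$, except when $u_1=u_2=0$, in which case $R=P=0$. The claim gives $\E[R]^2<\beta^2\,\E[P]\,\E[Q]$, which is \eqref{corr}.

To prove the claim, assume $u_1\ge u_2$ and $u_1>0$. By \eqref{polya}, $\exp(-u_i^2/2)\le c_i$, strictly for $i=1$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{RP}
R^2<P\Big[d^2+\beta^2\frac{(u_1c_1+u_2c_2)^2}{u_1^2+u_2^2}\Big]
=P\big[d^2+\beta^2(c_1^2+c_2^2-\chi^2)\big],
\end{equation}
where $\chi=(u_1c_2-u_2c_1)/(u_1^2+u_2^2)^{1/2}\ge0$.

Let $\lambda=u_2/u_1$. Since $\psi$ is concave on $[0,\infty)$ and $\psi(0)=0$, we have $\lambda\le\psi_2/\psi_1$. The quotient $(c_2-\lambda c_1)/(1+\lambda)$ decreases in $\lambda$, so
$$
\chi\ge\frac{c_2-\lambda c_1}{1+\lambda}
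\ge\frac{\psi_1c_2-\psi_2c_1}{\psi_1+\psi_2}
=\frac{d}{\psi_1c_2+\psi_2c_1}\ge d .
$$
The equality uses $\psi_1^2c_2^2-\psi_2^2c_1^2=\psi_1^2-\psi_2^2$. The last step holds because $(\psi_1,c_1)$ and $(c_2,\psi_2)$ are unit vectors.

The bracket in \eqref{RP} is thus at most $(1-\beta^2)d^2+\beta^2(c_1^2+c_2^2)$. As $\beta^2>1/2$, this is at most $\beta^2Q$, and the claim follows. Constant profiles tending to zero show that the constant is optimal. \hfill$\square$

\subsection*{Nonlinear smoothers: profiles that only the signs reveal}

We construct a profile that is almost fully recovered from $(y,s)$ but looks like an independent sequence when only $y$ is available.

\medskip
\noindent{\bf Proof of Proposition \ref{P4}:}
The lower bound in \eqref{rsm} follows from \eqref{oracle}, since without signs one may estimate $n_k$ from $y_k$ alone. It is attained if $\nu$ is a point mass. Assume from now on that it is not.

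\smallskip
\emph{Step 1: a random codebook.}
Split the real line into finitely many intervals, at least two of which have positive mass, and discard those of zero mass. For a single sample, let $\ell$ label the interval containing $h_1$, and let $p$ be the law of $\ell$. Put
$$
a(\tau)=\mmse(n_1,\tau),\qquad b=\mmse(n_1,1\,|\,s_1,\ell).
$$
By \eqref{post}, $\mathbb P(s_1=1\,|\,y_1,h_1)$ is strictly increasing in $h_1$ when $y_1>0$. Hence $I(\ell;y_1,s_1)>I(\ell;y_1)$. By \eqref{immse}, $I(\ell;\sqrt t\,n_1+e_1)$ is continuous in $t$. For every $t>1$ close enough to $1$ we can therefore choose $\varrho$ with
$$
I(\ell;\sqrt t\,n_1+e_1)<\varrho<I(\ell;y_1,s_1).
$$

Draw a codebook $\mathcal C$ of $L=\lceil\exp(N\varrho)\rceil$ words of length $N$, with independent letters of law $p$. Select a word uniformly. Draw the $h_k$ independently from $\nu$, conditioned on the intervals named by that word. Averaged over $\mathcal C$, the $h_k$ are independent with law $\nu$.

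\smallskip
\emph{Step 2: the error without signs.}
Let $\tilde y=\sqrt t\,n+e$. Let $\Lambda_j$ be the density of $\tilde y$ given word $j$, divided by its unconditional density. By symmetry, suppose that word $1$ was selected. Given that word and $\tilde y$, each $\Lambda_j$ with $j>1$ has mean one. Jensen's inequality, used as in \cite{HK}, gives
\begin{align*}
I(\mathcal C;\tilde y)=\E\log\Big(\frac1L\sum_j\Lambda_j\Big)
&\le\E\log\Big(1+\frac{\Lambda_1}{L}\Big)\\
&\le\log2+\E(\log\Lambda_1-N\varrho)_+=o(N).
\end{align*}
The last step is the law of large numbers in $L^1$: $\log\Lambda_1$ is a sum of $N$ independent, identically distributed, integrable terms with mean below $\varrho$.

By \eqref{immse},
\begin{align*}
2I(\mathcal C;\tilde y)&=\int_0^t\big[Na(\tau)-\mmse(n,\tau\,|\,\mathcal C)\big]d\tau\\
&\ge(t-1)\big[Na(t)-\mmse(n,1\,|\,\mathcal C)\big].
\end{align*}
Here we dropped the nonnegative integrand on $[0,1]$ and used monotonicity on $[1,t]$. The error without signs, averaged over codebooks, is thus at least $Na(t)-o(N)$.

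\smallskip
\emph{Step 3: the error with signs.}
Form the analogous likelihood ratios for the observation $(y,s)$. Since $\varrho<I(\ell;y_1,s_1)$, the ratio of the selected word exceeds $L\exp(\sqrt N)$ with probability tending to one. By Markov's inequality, some other word does so with probability at most $\exp(-\sqrt N)$. The word can thus be decoded with vanishing error probability.

Estimate $n_k$ by the single-sample conditional mean given $y_k$, $s_k$ and the decoded label. By \eqref{post}, $|\E[n_k\,|\,y_k,s_k,h_k]|\le|y_k|+1$. Indeed, the mean of $u+Z$ given $u+Z>0$ increases with $u$ and is at most $u+\beta$ for $u\ge0$. Whatever label is used, the squared error is therefore at most
$$
V_k=(|n_k|+|y_k|+1)^2 .
$$
The $V_k$ are identically distributed and integrable, so decoding failures contribute $o(N)$. The error of this estimator, averaged over codebooks, is at most $Nb+o(N)$.

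\smallskip
\emph{Step 4: exact marginals.}
Fix $0<\varepsilon<1$, and let $\hat p_k$ be the empirical law of the $k$-th letter in $\mathcal C$. Call $\mathcal C$ balanced if $(1-\varepsilon)\hat p_k\le p$ for all $k$. By Chebyshev's inequality this fails with probability $O(N/L)=o(1)$. The optimal error never exceeds $N$, so the bounds of Steps 2 and 3 remain valid for averages over balanced codebooks.

For a balanced codebook, use a uniform word with probability $1-\varepsilon$. Otherwise draw independent labels with laws $\big(p-(1-\varepsilon)\hat p_k\big)/\varepsilon$. Every $h_k$ now has law exactly $\nu$.

Revealing which branch was used shows that the error without signs is at least $1-\varepsilon$ times its former value. The error of the estimator in Step 3 grows by at most $\varepsilon KN$, where $K=\max_j\E[V_1\,|\,\ell=j]<\infty$. Some balanced codebook therefore satisfies
$$
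r_{\rm sm}\le\frac{b+\varepsilon K+o(1)}{(1-\varepsilon)\,a(t)-o(1)}.
$$
Let $N\to\infty$, then $\varepsilon\to0$, then $t\to1$. This gives $\inf r_{\rm sm}\le b/a(1)$. Along nested partitions that generate the Borel sets, martingale convergence gives $b\to\E[h_1^2m_2(h_1^2)]$. This proves \eqref{rsm}.

\smallskip
\emph{Step 5: bounded profiles.}
If $h_k^2\le x$, the error with signs is at least $m_2(x)\sum_k\E[h_k^2]$ by \eqref{oracle}. The error without signs is at most $\sum_k\E[h_k^2]$. Hence $r_{\rm sm}\ge m_2(x)$.

Conversely, let $h_1=\sqrt x$ with probability $\delta$, and $h_1=0$ otherwise. The numerator of \eqref{rsm} is $\delta x\,m_2(x)$. The denominator is $\delta x-\delta\,\E[n_1\hat n_1\,|\,h_1\ne0]$, where
$$
\hat n_1=\frac{x}{1+x}\,y_1\,\mathbb P(h_1\ne0\,|\,y_1).
$$
As $\delta\to0$, the posterior probability tends to zero for each $y_1$. By dominated convergence the denominator is $\delta x(1+o(1))$, so the quotient tends to $m_2(x)$. \hfill$\square$

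\subsection*{Consequences for Trine}

For a zero-mean profile, $K_s$ is the structured kernel matrix of the second stage of Trine, and $C$ is the sum of the drift kernel matrix and the output noise covariance. Proposition~\ref{P1} thus covers the model postulated in that stage, with fixed input locations and correct signs.

Propositions~\ref{P2} and~\ref{P3} limit the value of the signs when the best possible estimator is used on both sides. Their lower bounds also apply to signs reported with independent errors, since an observer who has the exact signs can simulate such reports.

\end{document}
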